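# A Short Proof of Global Convergence for the KPALM and ε-KPALM Clustering Algorithms

Claude

*Autonomous unpublished manuscript*

## Goal and Outline

The goal is an elementary proof of both main results of (Voldman (2016), Theorems 4 and 6): the whole sequence generated by KPALM, or by ε-KPALM, converges to a critical point.

The proof uses no Kurdyka–Łojasiewicz (KL) theory and no abstract convergence theorem. It also gives stronger conclusions: **KPALM stops after finitely many steps, and ε-KPALM converges at a linear rate.**

**Outline**

- The problem and earlier work (Sections 1 and 2).
- One observation about the assignment step, common to both algorithms (Section 3).
- The two convergence theorems (Sections 4 and 5).
- Complete proofs (Section 6).

## 1. The Clustering Problem and Its Reformulation

Fix data points $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^n$ and an integer $1<k<m$, and put $K=\operatorname{Conv}(\mathcal A)$. One seeks centers $x=(x^1,\dots,x^k)\in\mathbb R^{nk}$ that minimize

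$$F(x)=\sum_{i=1}^m\min_{1\le l\le k}d(x^l,a^i).$$

Two choices of $d$ are considered:

- $d(u,a)=\|u-a\|^2$, for KPALM;
- $d(u,a)=(\|u-a\|^2+\varepsilon^2)^{1/2}$ with $\varepsilon>0$, for ε-KPALM.

Let $\Delta$ be the unit simplex of $\mathbb R^k$, and let $d^i(x)\in\mathbb R^k$ have coordinates $d^i_l(x)=d(x^l,a^i)$. With assignment weights $w=(w^1,\dots,w^m)$ and $z=(w,x)$, the reformulated objective is

$$\sigma(z)=H(w,x)+\sum_{i=1}^m\delta_\Delta(w^i),\qquad H(w,x)=\sum_{i=1}^m\langle w^i,d^i(x)\rangle,$$

where $\delta_\Delta$ is the indicator function of $\Delta$. The same letters serve for both choices of $d$. The source writes $\sigma_\varepsilon$ and $H_\varepsilon$ for the second.

A point $z\in\Delta^m\times\mathbb R^{nk}$ is *critical* if $0\in\partial\sigma(z)$. Since $H$ is smooth, $\partial\sigma(z)$ is $\nabla H(z)$ plus the normal cone of $\Delta^m\times\mathbb R^{nk}$ at $z$. Criticality therefore means

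$$\langle d^i(x),v-w^i\rangle\ge0\quad\text{for all } i \text{ and all } v\in\Delta,\qquad\text{and}\qquad\nabla_xH(w,x)=0. \tag{1}$$

## 2. Alternating Minimization: Earlier Work

- **k-means.** Exact alternating minimization terminates because there are finitely many partitions (Selim–Ismail (1984)). For a recent view of it as concave minimization, see (Pokojovy–Jobe–Lacoste-Julien (2026)). This counting does not apply to KPALM, whose weights range over a continuum.

- **The existing proof.** Voldman, working under Teboulle and Sabach, verifies sufficient decrease, a subgradient bound and semi-algebraicity. He then applies the convergence theorem of (Bolte–Sabach–Teboulle (2014)), which rests on the nonsmooth KL inequality. Global convergence of a related smoothing scheme is proved in (Sabach–Teboulle–Voldman (2018)). I know of no earlier proof of either theorem that avoids KL theory.

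- **Related results.** Criticality of accumulation points is proved by direct arguments for relaxed alternating minimization in (Van Dessel–Glineur (2025)), and for projected ascent on convex functions in (Felzenszwalb–Lee (2025)). Linear rates for minima of finitely many functions are obtained through KL exponents in (Li–Pong (2018)).

- **Ideas borrowed here.** The limit argument in Proposition 1(ii) is a form of exposed-face identification (Burke–Moré (1994)). The decrease estimates, Proposition 1(i) and Lemma 1(i), are standard and also appear in the source. The latter is the Weiszfeld majorization (Beck–Sabach (2015)). Lemma 1(ii) is the gradient inequality for strongly convex functions (Polyak (1963)). All of these are proved below in the form needed.

The contribution is to use face identification to compare each center subproblem with the *limit of the objective values*, before the iterates are known to converge. Together with one Hessian bound, this replaces the subgradient bounds, semi-algebraicity, the KL inequality and the abstract theorem.

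## 3. Basic Scheme and Convergence Methodology

Both algorithms start from any $z(0)\in\Delta^m\times\mathbb R^{nk}$. At step $t$ they choose parameters $\alpha_i(t)>0$ and make the assignment

$$w^i(t+1)=P_\Delta\!\left(w^i(t)-\frac{d^i(x(t))}{\alpha_i(t)}\right),\qquad i=1,\dots,m, \tag{2}$$

where $P_\Delta$ is the Euclidean projection. They then update the centers. Write

$$\sigma_t=\sigma(z(t)),\qquad H_t(x)=H(w(t+1),x),\qquad M_l(t)=\sum_{i=1}^m w^i_l(t).$$

Thus $H_t$ is the objective of the center subproblem, and $\sigma_{t+1}=H_t(x(t+1))$. The center updates are defined only when the masses $M_l(t+1)$ are positive, so this is understood throughout.

**Assumption A** (Assumption 2 of the source). *There are positive constants $\overline\alpha,\underline\alpha,\underline\beta$ such that, for all $i,l,t$,*

$$\text{(i) } \alpha_i(t)\le\overline\alpha,\qquad\text{(ii) } \alpha_i(t)\ge\underline\alpha,\qquad\text{(iii) } 2M_l(t)\ge\underline\beta.$$

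**Proposition 1 (The limit value is within reach of the centers).** *Assume A(i). Suppose that the center update satisfies $x(t+1)\in K^k$ and $H_t(x(t+1))\le H_t(x(t))$ for all $t$.*

*(i) The values $\sigma_t$ decrease to a limit $\sigma_*\ge0$, and*

$$\sigma_{t+1}\le H_t(x(t))\le\sigma_t-\sum_{i=1}^m\alpha_i(t)\|w^i(t+1)-w^i(t)\|^2. \tag{3}$$

*(ii) For all sufficiently large $t$,*

$$\min_{y\in K^k}H_t(y)\le\sigma_*.$$

Part (ii) drives both theorems. An exact center update closes the entire gap $\sigma_t-\sigma_*$, and a Weiszfeld update closes at least a fixed fraction of it.

## 4. Global Convergence of KPALM

Here $d(u,a)=\|u-a\|^2$, and the center update is

$$x^l(t+1)=\frac1{M_l(t+1)}\sum_{i=1}^m w^i_l(t+1)\,a^i. \tag{4}$$

**Theorem 1 (Finite termination of KPALM).** *Under A(i), there is a critical point $z^*$ of $\sigma$ such that $z(t)=z^*$ for all sufficiently large $t$.*

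Since A(ii) is not needed, the theorem also covers vanishing parameters such as $\alpha_i(t)=\operatorname{diam}(\mathcal A)/2^t$. The source recommends these on numerical grounds, but they fall outside its theorem. No bound on the termination time is claimed.

## 5. Global Convergence of ε-KPALM

Here $d(u,a)=(\|u-a\|^2+\varepsilon^2)^{1/2}$, and the center update is

$$x^l(t+1)=x^l(t)-\frac{\nabla_{x^l}H_t(x(t))}{L_l(t)},\qquad L_l(t)=\sum_{i=1}^m\frac{w^i_l(t+1)}{d(x^l(t),a^i)}. \tag{5}$$

Fix $R>\varepsilon$ such that $d\le R$ on $K\times K$, and set

$$\theta=(\varepsilon/R)^3\in(0,1),\qquad q=\sqrt{1-\theta}.$$

**Lemma 1 (One center update).** *Let $v\in\mathbb R^m_+$ be nonzero and let $f=\sum_i v_i\,d(\cdot,a^i)$. For $u\in\mathbb R^n$ put $L=\sum_i v_i/d(u,a^i)$ and $u^+=u-\nabla f(u)/L$. Then:*

*(i) $u^+\in K$ and $f(u)-f(u^+)\ge\frac L2\|u^+-u\|^2$.*

*(ii) If $u,y\in K$, then $\frac L2\|u^+-u\|^2\ge\theta\,(f(u)-f(y))$.*

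**Theorem 2 (Linear convergence of ε-KPALM).** *Under Assumption A, the sequence $z(t)$ converges to a critical point $z^*$ of $\sigma$, and $\|z(t)-z^*\|=O(q^t)$.*

The source's proofs use a single $\underline\beta$ for all $t$, as in A(iii), although its wording lets $\underline\beta$ depend on $t$. The following supplement covers that weaker reading too.

**Proposition 2 (Vanishing masses).** *Without A(iii), Theorem 2 remains true with the rate $O(q^{t/2})$.*

## 6. Proofs

### Limit Value Proof (Proposition 1)

(i) Put $g^i(t)=d^i(x(t))+\alpha_i(t)\big(w^i(t+1)-w^i(t)\big)$. The optimality condition of the projection (2) is

$$\langle g^i(t),v-w^i(t+1)\rangle\ge0\qquad\text{for all }v\in\Delta. \tag{6}$$

Taking $v=w^i(t)$ and summing over $i$ gives the second inequality in (3). The first holds by hypothesis. Since $\sigma_t\ge0$, part (i) follows.

(ii) By (3) and A(i), we have $H_t(x(t))\to\sigma_*$ and

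$$\|g^i(t)-d^i(x(t))\|^2\le\overline\alpha\,(\sigma_t-\sigma_{t+1})\to0. \tag{7}$$

By (6), $w^i(t+1)$ minimizes the linear function $\langle g^i(t),\cdot\rangle$ over the simplex. Hence

$$w^i_l(t+1)>0\quad\Longrightarrow\quad g^i_l(t)=\min_j g^i_j(t). \tag{8}$$

Suppose that $\min_{K^k}H_t>\sigma_*$ for all $t$ in an infinite set $T$. There are finitely many possible supports, and $K^k$ is compact. After passing to an infinite subset of $T$, we may therefore assume that $w(t+1)$ has the same support $S$ for all $t\in T$, and that $x(t)\to\bar x\in K^k$ along $T$.

Passing to the limit in (8), using (7), gives $d^i_l(\bar x)=\min_j d^i_j(\bar x)$ for every $(i,l)\in S$. The coordinates of each $w^i(t+1)$ sum to one, so

$$H_t(\bar x)=F(\bar x)\qquad\text{for every }t\in T.$$

Along $T$ we also have

$$|H_t(x(t))-H_t(\bar x)|\le\sum_i\|d^i(x(t))-d^i(\bar x)\|\to0.$$

The constant $F(\bar x)$ must therefore equal $\lim H_t(x(t))=\sigma_*$. Thus $H_t(\bar x)=\sigma_*$ for every $t\in T$, contrary to the choice of $T$. ∎

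### KPALM Convergence Proof (Theorem 1)

By (4), $x(t+1)\in K^k$ and $\nabla H_t(x(t+1))=0$. So $x(t+1)$ minimizes the convex function $H_t$, and Proposition 1 applies. For all large $t$ it gives

$$\sigma_*\le\sigma_{t+1}=\min H_t\le\sigma_*.$$

Thus $\sigma_t$ is eventually constant. By (3) so is $w(t)$, and by (4) so is $x(t)$. At the final point, (6) and $\nabla H_t(x(t+1))=0$ are exactly the conditions (1). ∎

### Center Update Proof (Lemma 1)

(i) Write $r_i=d(u,a^i)$ and $s_i=d(u^+,a^i)$. Since $\nabla f(u)=\sum_i (v_i/r_i)(u-a^i)$, we have $u^+=L^{-1}\sum_i(v_i/r_i)\,a^i\in K$. Next, $(s_i-r_i)^2\ge0$ gives

$$s_i-r_i\le\frac{s_i^2-r_i^2}{2r_i}=\frac{2\langle u-a^i,u^+-u\rangle+\|u^+-u\|^2}{2r_i}.$$

Multiplying by $v_i$ and summing,

$$f(u^+)-f(u)\le\langle\nabla f(u),u^+-u\rangle+\tfrac L2\|u^+-u\|^2=-\tfrac L2\|u^+-u\|^2.$$

(ii) At a point $p\in K$, with $r=d(p,a^i)\le R$, the Hessian of $d(\cdot,a^i)$ is

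$$\frac{r^2I-(p-a^i)(p-a^i)^{\mathsf T}}{r^3}\succeq\frac{\varepsilon^2}{R^3}\,I.$$

Since $r_i\ge\varepsilon$, we have $\sum_i v_i\ge\varepsilon L$, and so $\nabla^2f\succeq\theta L\,I$ on $K$. Taylor's formula on the segment $[u,y]\subset K$, followed by completing the square, gives

$$f(u)-f(y)\le\langle\nabla f(u),u-y\rangle-\frac{\theta L}2\|u-y\|^2\le\frac{\|\nabla f(u)\|^2}{2\theta L}=\frac{L}{2\theta}\|u^+-u\|^2.\qquad∎$$

### ε-KPALM Convergence Proof (Theorem 2)

Apply Lemma 1 to each center, with $v_i=w^i_l(t+1)$ and $u=x^l(t)$, and sum over $l$. Part (i) shows that Proposition 1 applies. For $t\ge1$ and $y\in K^k$, parts (i) and (ii) together give

$$\sigma_{t+1}\le(1-\theta)H_t(x(t))+\theta H_t(y).$$

Minimize over $y$ and use Proposition 1. For all large $t$ this yields $\sigma_{t+1}\le(1-\theta)\sigma_t+\theta\sigma_*$, so $\sigma_t-\sigma_*=O(q^{2t})$.

For $t\ge1$ we have $L_l(t)\ge M_l(t+1)/R$. Hence (3), A(ii) and Lemma 1(i) give

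$$\underline\alpha\,\|w(t+1)-w(t)\|^2+\sum_{l=1}^k\frac{M_l(t+1)}{2R}\|x^l(t+1)-x^l(t)\|^2\le\sigma_t-\sigma_{t+1}=O(q^{2t}). \tag{9}$$

By A(iii), $\|z(t+1)-z(t)\|=O(q^t)$. So $z(t)$ converges to some $z^*\in\Delta^m\times K^k$, and $\|z(t)-z^*\|=O(q^t)$.

Letting $t\to\infty$ in (6), using (7), gives the first condition in (1) at $z^*$. The second follows by continuity from

$$\|\nabla_{x^l}H(w(t+1),x(t))\|=L_l(t)\,\|x^l(t+1)-x^l(t)\|\le\frac m\varepsilon\,\|x^l(t+1)-x^l(t)\|\to0.\qquad∎$$

### Supplement: Vanishing Masses Proof (Proposition 2)

Neither (9) nor the criticality of a limit used A(iii). By (9), $w(t)$ converges to some $w^*$ at the rate $O(q^t)$. It remains to show that $\|x^l(t+1)-x^l(t)\|=O(q^{t/2})$ for every $l$.

For each $i$, choose $j=j(i)$ with $(w^*)^i_j>0$. For large $t$, the weight $w^i_j(t)$, and hence the mass $M_j(t)$, is bounded away from zero. So (9) gives $\|x^j(t+1)-x^j(t)\|=O(q^t)$.

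Let $t$ be large and suppose that $w^i_l(t+1)>0$. Applying (8) at times $t$ and $t+1$ gives

$$g^i_l(t)\le g^i_j(t),\qquad g^i_j(t+1)\le g^i_l(t+1).$$

By (7) and (9), $g^i(t)-d^i(x(t))=O(q^t)$. Since $d(\cdot,a^i)$ is $1$-Lipschitz, it follows that

$$d^i_l(x(t))-d^i_l(x(t+1))\le d^i_j(x(t))-d^i_j(x(t+1))+O(q^t)\le Cq^t,$$

with $C$ independent of $i,l,t$. Multiply by $w^i_l(t+1)$, sum over $i$ and apply Lemma 1(i):

$$\frac{M_l(t+1)}{2R}\,\|x^l(t+1)-x^l(t)\|^2\le M_l(t+1)\,Cq^t.$$

Dividing by $M_l(t+1)>0$ gives the required bound. ∎
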